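\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}

\begin{document}
\title[Global optimality for Markov chains of mean-field type]{On the complexity of global optimality for finite Markov chains of mean-field type}
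\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49N80, 60J27, 68Q25, 90C26}
\keywords{Mean-field type control, nonlinear Markov chain, stochastic maximum principle, global optimization, exponential time hypothesis}

\begin{abstract}
We study how long it takes to find a globally $\eps$-optimal control for a Markov chain of mean-field type with $n$ states and finitely many actions. The horizon is fixed, and the intensities and costs depend on a fixed number of moments of the state, with fixed bounds on two derivatives. No convexity is assumed. We give an algorithm whose running time is polynomial in the size of the data times $\exp(O(\Phi\log^5(1/\eps)))$, where
$$
\Phi=\min\{\,n,\ \eps^{-2/3}(\log n)^{1/3},\ \eps^{-1}\}.
$$
Under the randomized exponential time hypothesis, and for time-dependent data, the exponents are optimal in all three regimes. This is so even for deciding whether a given solution of the stochastic maximum principle is optimal or misses the optimum by more than $\eps$. For controls of fixed dimension which enter affinely and carry a quadratic cost, the global optimum is instead approximated in time polynomial in $1/\eps$.
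\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
This paper asks how much work is needed to find, or to recognize, a control $u$ which globally minimizes a functional of mean-field type
\begin{equation}\label{J}
J(u):=E^u\left[\int_0^T f(t,x(t),m(t),u(t))\,dt+h(x(T),m(T))\right],\qquad m(t):=E^u[\kappa(x(t))].
\end{equation}
Here $\kappa$ takes values in $\R^k$, and under $P^u$ the process $x$ moves among $n$ states with jump intensities
$$
\lambda_{ij}(t,m(t),u(t)),\qquad i\ne j.
$$

Choutri and Tembine \cite{CT}, building on \cite{CDT,BDL}, investigated whether the stochastic maximum principle (SMP) gives tractable optimality conditions for such chains. Their sufficient condition needs a concavity property which, as they observe, already fails for coefficients linear in the control. Without the mean-field coupling this would do no harm, because the problem is then a linear program in the law of the chain. With the coupling it is nonconvex, and a solution of the SMP need not be optimal.

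The general route to the global optimum is dynamic programming on the simplex of laws \cite{GGL,Ce,CP}, whose discretization is exponentially large in $n$. Conditional gradient methods reach the optimum of convex problems \cite{LP}, and policy gradient methods such as \cite{MPR} are local. There are hardness results for neighboring questions, namely mean-variance optimization of accumulated rewards \cite{MT} and equilibria of mean-field games \cite{YGH}. We know of no earlier matching upper and lower bounds for \eqref{J}.

We fix $k$, $T$ and a bound on the coefficients and on their first two derivatives in $m$, and we take the action set finite. Our main result is that the logarithm of the time needed to reach accuracy $\eps$ is governed by
\begin{equation}\label{Phi}
\Phi(n,\eps):=\min\left\{\,n,\ \eps^{-2/3}(\log n)^{1/3},\ \eps^{-1}\right\}.
\end{equation}
The upper bound (Theorem \ref{upper}) holds up to a power of $\log(1/\eps)$, and up to a factor in the running time which is polynomial in the size of the data. The lower bounds (Theorem \ref{lower}) show that the exponents cannot be lowered unless the randomized exponential time hypothesis fails. They use one scalar mean and a time-dependent running cost, and they apply to the task of checking a given solution of the SMP. So, under this hypothesis, no supplement to the SMP can characterize optimality in this class and be checked in polynomial time.

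The outer terms in \eqref{Phi} come from simple searches, over the law of $x(t)$ and over the path of its mean. The middle term is the substance of the paper. When $n$ is a power of $1/\eps$, it says that the optimum can be found in time about $\exp(\eps^{-2/3})$, although there are $\exp(c/\eps)$ paths of the mean to tell apart. The SMP is what makes this possible. Once the mean and its multiplier are guessed on a time grid of mesh $\delta$, it leaves only actions which minimize the Hamiltonian up to $O(\delta)$. The remaining nonconvexity is a signed area, of the kind that underlies Goh's condition \cite{Go}, and it splits over the cells of the grid. We optimize the cells simultaneously, by a linear program and a rounding argument, with an error of about $\delta^{3/2}(\log n)^{1/2}$.

Several tools come from elsewhere. Searching only over the nonconvex directions is an idea of Vavasis \cite{Va}. Our linear program is of Sherali--Adams type \cite{SA}, and we analyze it by the entropy conditioning argument of \cite{BRS,RT,BH}. The rounding is a nonlinear substitute for the Shapley--Folkman lemma (cf.\ \cite{AE}), close in spirit to regularized discrepancy minimization \cite{PV}. Trading accuracy against alphabet size in a lower bound goes back to \cite{AIM}.

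Section 2 contains the assumptions, the time discretization and the two simple searches. In Section 3 we prove the upper bound and state the lower bounds. Section 4 consists of three examples. The first two prove the lower bounds. The third shows that a quadratic control cost, as used in the examples of \cite{CT}, brings the running time down to a polynomial in $1/\eps$.

\section{Preliminaries}
Let $I=\{1,\dots,n\}$, $n\ge2$, and let $\mu_0$ be the law of $x(0)$. We make the following assumptions.
\begin{enumerate}
\item[(A1)] The action set $U$ is finite, $\kappa$ maps $I$ into $[-1,1]^k$, and $(\lambda_{ij}(t,y,a))_{ij}$ is a $Q$-matrix for $t\in[0,T]$, $y\in[-1,1]^k$ and $a\in U$.
\item[(A2)] For every derivative $\partial$ in $y$ of order $0$, $1$ or $2$, the quantities $\sum_j|\partial\lambda_{ij}|$, $|\partial f|$ and $|\partial h|$ are at most $C_0$ for $y\in[-1,1]^k$.
\item[(A3)] The coefficients are piecewise constant in $t$ and polynomial in $y$, and all data are rational. Written out in full, they take $S$ bits.
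\end{enumerate}
Assumption (A3) only serves to make the input finite. Three separate scalar couplings in $\lambda$, $f$ and $h$, as in \cite{CT}, correspond to $k=3$. Throughout Sections 2 and 3, the constants $C,C_1,\dots$ and those in $O(\cdot)$ depend only on $k$, $T$ and $C_0$.

A control is admissible if it is $U$-valued and predictable for the filtration of $x$; it may use the whole past. For the construction of $P^u$ see \cite{CDT}. We put $J^*:=\inf_uJ(u)$ and call $u$ \emph{$\eps$-optimal} if $J(u)\le J^*+\eps$. We append a unit time interval with no jumps and running cost $h$, rescale time and enlarge $C_0$. In proving upper bounds we may thus assume that $T=1$ and $h=0$.

Divide $[0,1]$ into $N\ge C_0$ \emph{steps} of length $\tau=1/N$, indexed from now on by $t=0,\dots,N-1$. For any sequence we write $\dot y_t=(y_{t+1}-y_t)/\tau$. The discontinuities of the data cut step $t$ into subintervals. Let $U_t$ be the polytope whose points assign a probability vector on $U$ to each of them. For $a\in U_t$, let $\lambda_t(i,y,a)\in\R^I$ and $f_t(i,y,a)$ be the corresponding averages over the step of the $i$th row of $\lambda$ and of $f$. They are affine in $a$. A \emph{policy} is a family $u_t(i)\in U_t$. Its flow and cost are given by
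\begin{equation}\label{flow}
\mu_{t+1}=\mu_t+\tau\sum_i\mu_t(i)\lambda_t(i,m_t,u_t(i)),\qquad m_t=\mu_t\kappa:=\sum_i\mu_t(i)\kappa(i),
\end{equation}
$$
J_N(u):=\tau\sum_{t,i}\mu_t(i)f_t(i,m_t,u_t(i)),\qquad J_N^*:=\min_uJ_N(u).
$$

\begin{lemma}\label{disc}
We have $|J^*-J_N^*|\le C\tau$. Every policy $u$ yields an admissible, piecewise constant feedback control of cost at most $J_N(u)+C\tau$.
\end{lemma}
\begin{proof}
Under an admissible control, the marginal law of $x$ solves the forward equation in which the coefficients are averaged over the conditional law of the action given the current state. Averaging this conditional law over each subinterval gives a policy. Conversely, every policy arises in this way from the feedback which uses each action during the prescribed fraction of each subinterval. Over one step the forward equation differs from \eqref{flow} by $O(\tau^2)$ in $\ell^1$, and so does the cost. The map \eqref{flow} is $(1+C\tau)$-Lipschitz in $\ell^1$, so the total error is $O(\tau)$.
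\end{proof}

Given a sequence $y$ in $[-1,1]^k$, the \emph{frozen flow} $\nu$ of a policy is defined by \eqref{flow} with $y_t$ in place of $m_t$. We have $\|\mu_t-\nu_t\|_1\le C\tau\sum_{s<t}|m_s-y_s|$, so Gronwall's inequality gives
\begin{equation}\label{frozen}
\max_t\left(|m_t-y_t|+\|\mu_t-\nu_t\|_1\right)\le C\max_t|\nu_t\kappa-y_t|.
\end{equation}
For fixed $y$, the \emph{occupation variables} $(\nu_t(i),\nu_t(i)u_t(i))_{t,i}$ range over a polytope with $(SN)^C$ explicit constraints. Any sum $\sum_i\nu_t(i)\varphi(i,u_t(i))$, with $\varphi$ affine in the action, is linear in these variables.

\begin{proposition}\label{simple}
Assume (A1)--(A3) and $0<\eps\le1/2$. An $\eps$-optimal control can be computed in time $S^C2^{C/\eps}$, and also in time $S^C(n/\eps)^{Cn}$.
\end{proposition}
\begin{proof}
Let $N$ be a large constant times $1/\eps$. There are $2^{O(N)}$ sequences $y$ in $\tau\Z^k\cap[-1,1]^k$ with $|\dot y_t|\le C$. For each, minimize the frozen cost subject to $|\nu_t\kappa-y_t|_\infty\le C\tau$ for all $t$. This is a linear program. By \eqref{frozen}, the frozen and true costs of any feasible policy differ by $O(\tau)$. An optimal policy is feasible when $y$ is its rounded mean. Hence the best policy found is optimal up to $O(\tau)$.

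For the second bound, take a $\tau^2$-net of the simplex in $\ell^1$ which contains $\mu_0$ and has $(nN)^{O(n)}$ points. Join $(t,\mu)$ to $(t+1,\mu')$ if some choice of actions in \eqref{flow} takes $\mu$ to within $C\tau^2$ of $\mu'$. Give this edge the least cost of such a choice, which is again found by linear programming. The rounded optimal flow is a path in this graph. The actions along any path from $(0,\mu_0)$ produce a flow within $O(\tau)$ of the path. So a shortest path gives a policy which is optimal up to $O(\tau)$.
\end{proof}

\section{From the maximum principle to the global optimum}
We use the Hamiltonian
$$
\hH_t(i,y,p,a):=f_t(i,y,a)+\lambda_t(i,y,a)\cdot p,\qquad p\in\R^I,
$$
which is to be minimized. Let $\zeta=(y,\theta)$ be a sequence in $[-1,1]^k\times\R^k$ with $\theta_N=0$. We think of $\theta$ as a multiplier for the mean. To $\zeta$ we associate the solution of the backward equation
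\begin{equation}\label{bellman}
v_t(i)=v_{t+1}(i)+\tau\min_{a\in U_t}\hH_t(i,y_t,p_{t+1},a),\qquad p_t=v_t+\theta_t\cdot\kappa,\qquad v_N=0.
\end{equation}
On $\{\|\zeta\|_\infty\le C\}$ the map $\zeta\mapsto p$ is bounded and Lipschitz for the supremum norms, uniformly in $n$ and $N$. The following is the discrete form of the necessary conditions in \cite{CT}.

\begin{proposition}\label{smp}
There are an optimal policy $u^*$, with flow $\mu^*$ and mean $m^*$, and a sequence $\zeta^*=(m^*,\theta^*)$ with $\theta^*_N=0$ and $|\dot\zeta^*_t|\le C$, such that the following holds. If $p^*$ is associated to $\zeta^*$, then $u_t^*(i)$ minimizes $\hH_t(i,m^*_t,p^*_{t+1},\cdot)$ for all $t$ and $i$, and
\begin{equation}\label{theta}
\dot\theta^*_t=-\sum_i\mu_t^*(i)\,\partial_y\hH_t(i,m_t^*,p^*_{t+1},u_t^*(i)).
\end{equation}
\end{proposition}
\begin{proof}
Take an optimal policy, and let $p_t(i)$ be the derivative with respect to $\mu_t(i)$ of its cost from step $t$ on. By the chain rule,
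$$
p_t(i)=p_{t+1}(i)+\tau\hH_t(i,m_t,p_{t+1},u_t(i))+\tau r_t\cdot\kappa(i),
$$
where $r_t=\sum_i\mu_t(i)\partial_y\hH_t(i,m_t,p_{t+1},u_t(i))$. Hence $p$ and $r$ are bounded by $C$. The derivative of $J_N$ in $u_t(i)$ is $\tau\mu_t(i)\partial_a\hH_t$, so $u_t(i)$ minimizes the Hamiltonian when $\mu_t(i)>0$. Going backward in $t$, replace $u_t(i)$ by a minimizer when $\mu_t(i)=0$. This changes neither the flow, nor the cost, nor $p_s$ for $s>t$. Finally put $\theta^*_t=\tau\sum_{s\ge t}r_s$.
\end{proof}

\begin{theorem}[Upper bound]\label{upper}
Assume (A1)--(A3) and $0<\eps\le1/2$. A deterministic algorithm computes an $\eps$-optimal feedback control, and $J^*$ to within $\eps$, in time
$$
S^C\exp\left(C\,\Phi(n,\eps)\log^5(1/\eps)\right),
$$
where $C$ depends only on $k$, $T$ and $C_0$.
\end{theorem}

The proof uses three lemmas. Fix a large integer $K$ with $\log(nK)\le K$, and put
$$
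\delta=1/K,\qquad N=K^2,\qquad L=\left\lceil\sqrt{K\log(nK)}\,\right\rceil,\qquad\text{so that }\sqrt K\le L\le K.
$$
We group the steps into $K$ \emph{blocks} of $K$ consecutive steps, and write $j(t)$ for the block containing $t$. The algorithm makes several guesses. It runs through all their possible values and keeps the cheapest policy it meets, so only the correct values need to be analyzed.

The first guess is a sequence $\zeta=(y,\theta)$ which is affine on each block, has $y_0=\mu_0\kappa$ and $\theta_N=0$, and is within $\delta^2$ of $\zeta^*$ in each coordinate at the ends of the blocks. A list of $K^{CK}$ sequences contains such a $\zeta$. It satisfies $|\dot\zeta_t|\le C$ and $\|\zeta-\zeta^*\|_\infty\le C\delta$. From now on $v$, $p$ and all frozen flows refer to this $\zeta$. Define the \emph{regret}
$$
R_t(i,a):=\hH_t(i,y_t,p_{t+1},a)-\min_{U_t}\hH_t(i,y_t,p_{t+1},\cdot).
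$$
By Proposition \ref{smp}, $R_t(i,u_t^*(i))\le C_1\delta$. Call an action \emph{eligible} at $(t,i)$ if its regret is at most $C_1\delta$, and a policy eligible if all its actions are. The eligible actions form a polytope. We also define the bounded, $\R^k\times\R^k$-valued function
$$
c_t(i,a):=\left(\lambda_t(i,y_t,a)\kappa-\dot y_t,\ \ \partial_y\hH_t(i,y_t,p_{t+1},a)+\dot\theta_t\right).
$$
For a policy $u$ with frozen flow $\nu$, put
$$
V_t(u):=\sum_i\nu_t(i)c_t(i,u_t(i)),\qquad\cR(u):=\tau\sum_{t,i}\nu_t(i)R_t(i,u_t(i)).
$$
Both are linear in the occupation variables.

We identify a sequence $V=(V^1,V^2)$ in $\R^k\times\R^k$ with a step function on $[0,1]$. We write $\|V\|_r$ for its $L^r$ norm, $\cI V$ for its primitive vanishing at $0$ and $\widehat V_l$ for its Fourier coefficients. Its \emph{area} and its low-frequency seminorm are given by
$$
\cA(V):=\tau^2\sum_{s<t}V_s^1\cdot V_t^2,\qquad [V]^2:=\sum_{|l|\le L}\frac{|\widehat V_l|^2}{1+|l|}.
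$$
Call $w$ \emph{balanced} if its sum over every block vanishes. If $w$ is balanced and $|w_t|\le C$, then $\|\cI w\|_\infty\le C\delta$ and $\cA(w)=\sum_j\cA(w|_j)$, where $w|_j$ is the restriction to block $j$ and $|\cA(w|_j)|\le C\delta^2$.

\begin{lemma}[Expansion of the cost]\label{expand}
Put $J_0:=\mu_0\cdot v_0-\tau\sum_t\theta_{t+1}\cdot\dot y_t$. Let $u$ be eligible, let $w$ be balanced and bounded by $C$, and put $e=V(u)-w$. Then
$$
|J_N(u)-J_0-\cR(u)-\cA(w)|\le C\left(\delta^2+\delta\|e\|_2+[e]^2\log K+\|e\|_2^2/L\right).
$$
\end{lemma}
\begin{proof}
Write $V=V(u)$, $Z=\|\cI V\|_\infty$ and $d_t=m_t-y_t$. The first component of $\cI V(t\tau)$ is $\nu_t\kappa-y_t$. So \eqref{frozen} gives $|d_t|+\|\mu_t-\nu_t\|_1\le CZ$. Summing the increments of $\mu_t\cdot v_t$, we obtain
$$
J_N(u)=\mu_0\cdot v_0-\tau\sum_t\theta_{t+1}\cdot\dot m_t+\tau\sum_{t,i}\mu_t(i)\Big(\hH_t(i,m_t,p_{t+1},u_t(i))-\min_{U_t}\hH_t(i,y_t,p_{t+1},\cdot)\Big).
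$$
Since $d_0=0$ and $\theta_N=0$, we have $\sum_t\theta_{t+1}\cdot\dot d_t=-\sum_t\dot\theta_t\cdot d_t$. Taylor's formula in $y$ therefore yields
$$
J_N(u)=J_0+\tau\sum_{t,i}\mu_t(i)R_t(i,u_t(i))+\cA(\widetilde V)+O(Z^2),
$$
where $\widetilde V_t=(\dot d_t,\sum_i\mu_t(i)c_t^2(i,u_t(i)))$ satisfies $\|\widetilde V-V\|_\infty\le CZ$. For any sequences $W,W'$,
\begin{equation}\label{cross}
|\cA(W+W')-\cA(W)-\cA(W')|\le3\|\cI W\|_\infty\|W'\|_1,
\end{equation}
as one sees by summing first over the index of $W$. Thus $\cA(\widetilde V)=\cA(V)+O(Z^2)$. By eligibility, replacing $\mu$ by $\nu$ in the regret term costs $O(\delta Z)$. We now use $Z\le C\delta+\|\cI e\|_\infty$ and apply \eqref{cross} to $w$ and $e$. The quantity to be estimated is then at most
$$
C\left(\delta^2+\delta\|e\|_2+\|\cI e\|_\infty^2+|\cA(e)|\right).
$$
Finally, $\cA(e)=\int_0^1\cI e^1\cdot e^2+O(\tau)$ and
$$
\cI e(s)=\widehat e_0s+\sum_{l\ne0}\widehat e_l\,\frac{\exp(2\pi\mathrm{i}ls)-1}{2\pi\mathrm{i}l}.
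$$
By Parseval's identity it follows that
$$
\|\cI e\|_\infty^2+|\cA(e)|\le C\tau+C\Big(\sum_l\frac{|\widehat e_l|}{1+|l|}\Big)^2+C\sum_l\frac{|\widehat e_l|^2}{1+|l|}.
$$
We split both sums at $|l|=L$ and use the Cauchy--Schwarz inequality.
\end{proof}

By \eqref{theta}, $V_t(u^*)=(\dot m_t^*-\dot y_t,\dot\theta_t-\dot\theta_t^*)+O(\delta)$. So the average of $V(u^*)$ over each block is $O(\delta)$. Subtract these averages and round the partial sums within each block to $\delta\Z^{2k}$. This gives a balanced sequence $w^*$ with
\begin{equation}\label{wstar}
|V_t(u^*)-w^*_t|_\infty\le C_2\delta,\qquad w_t^*\in\Sigma:=\delta\Z^{2k}\cap[-C_2,C_2]^{2k}.
\end{equation}
A \emph{pattern} on a block is a $\Sigma$-valued sequence on that block with sum zero. There are at most $K^{CK}$ patterns per block. We can afford to list them, but not to try all combinations over the $K$ blocks. The next lemma cuts their number down to $K^C$ per block.

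A \emph{menu} consists of a set $\cW_j$ of at most $K^C$ patterns for each block $j$, and of eligible actions $u_{t,z}(i)$ for all $t$, $i$ and $z\in\Sigma$. For a family $\pi=(\pi_j)$ of probability vectors on the sets $\cW_j$, define the eligible policy
$$
u_t^\pi(i):=\sum_w\pi_{j(t)}(w)\,u_{t,w_t}(i),
$$
and let $\nu^\pi$ be its frozen flow. The actions $u_{t,z}$ are meant to produce the value $V_t=z$. Their defect is
$$
D_{t,z}(\pi):=\sum_i\nu_t^\pi(i)\,c_t(i,u_{t,z}(i))-z.
$$
We put
\begin{gather*}
e_t(\pi):=\sum_w\pi_{j(t)}(w)D_{t,w_t}(\pi),\qquad B(\pi):=\tau\sum_{t,w}\pi_{j(t)}(w)|D_{t,w_t}(\pi)|^2,\\
G(\pi):=\cR(u^\pi)+\sum_{j,w}\pi_j(w)\cA(w).
\end{gather*}

\begin{lemma}[Construction of a menu]\label{menu}
In time $S^CK^{CK}$ one can compute a list of at most $K^{CK}$ menus, one of which admits weights $\bar\pi$ with
$$
J_0+G(\bar\pi)\le J_N^*+C\delta^2\log K,\qquad\|e(\bar\pi)\|_\infty\le C\delta,\qquad B(\bar\pi)\le CL^2\delta^2.
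$$
\end{lemma}
\begin{proof}
\emph{Step 1: a linear program.} Guess the least multiple $\ell$ of $\delta^2$ with $\ell\ge\cR(u^*)+\cA(w^*)$. By Lemma \ref{expand} and \eqref{wstar}, $J_0+\ell\le J_N^*+C\delta^2\log K$. Let $\cC$ be the polytope of points $X$ which consist of the occupation variables of an eligible policy and of a probability vector $\pi_j$ on all patterns of each block, subject to
$$
\cR+\sum_{j,w}\pi_j(w)\cA(w)\le\ell.
$$
Let $\phi$ be a map from a set of $|\phi|\le K$ steps into $\Sigma$. Let $\cC_\phi$ be the set of points of $\cC$ such that, for each $t$ in the domain of $\phi$,
$$
|V_t-\phi(t)|_\infty\le C_2\delta,\qquad\pi_{j(t)}\{w:w_t=\phi(t)\}=1.
$$
We look for vectors $Y_\phi$ in the cones $\{0\}\cup\{(s,sX):s>0,\ X\in\cC_\phi\}$ such that $Y_\emptyset$ has mass $s=1$ and
$$
Y_\phi=\sum_{z\in\Sigma}Y_{\phi\cup\{(t,z)\}}\qquad\text{whenever $|\phi|<K$ and $t$ is not in the domain of $\phi$.}
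$$
This is a linear program of size $S^CK^{CK}$. It is feasible: give mass one to the point determined by $(u^*,w^*)$ when $\phi$ agrees with $w^*$, and let $Y_\phi=0$ otherwise. Compute a solution, and let $X_\phi\in\cC_\phi$ be the normalization of each nonzero $Y_\phi$.

\emph{Step 2: conditioning.} For $X\in\cC$, let $P_X$ be the law on $I^{N+1}$ of the frozen Markov chain. This chain changes state with probability at most $C\tau$ at each step, so
$$
0\le\Ent(P_X)\le\mathcal E:=C\log(nK).
$$
Start from $\phi=\emptyset$, and add a pair $(t,z)$ to $\phi$ as long as this lowers $\Ent(P_{X_\phi})$ by more than $\mathcal E/K$. The procedure stops with $|\phi|<K$, and the algorithm guesses the resulting $\phi$. For every $t$, the point $X=X_\phi$ has a decomposition
$$
X=\sum_zq_{t,z}X^{t,z},\qquad X^{t,z}\in\cC_{\{(t,z)\}},\qquad q_{t,z}=\pi_{j(t)}\{w:w_t=z\},
$$
in which no term has entropy below $\Ent(P_X)-\mathcal E/K$. If $t$ is in the domain of $\phi$, the decomposition has one term. The joint law of two consecutive states is linear in $X$, and $\log P_X$ is a sum of functions of two consecutive states. Hence
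$$
\sum_zq_{t,z}\KL(P_{X^{t,z}}\|P_X)=\Ent(P_X)-\sum_zq_{t,z}\Ent(P_{X^{t,z}})\le\mathcal E/K.
$$
Let $\nu_t,u_t$ and $\nu_t^z,u_t^z$ be the laws and actions at step $t$ of $X$ and of $X^{t,z}$. Pinsker's inequality gives
\begin{equation}\label{pinsker}
\sum_zq_{t,z}\|\nu_t^z-\nu_t\|_1^2\le2\mathcal E/K\le CL^2\delta^2.
\end{equation}

\emph{Step 3: transferring the actions to a common law.} Fix $t$ and $i$ with $\nu_t(i)>0$, and put $\rho_z=\nu_t^z(i)/\nu_t(i)$ when $q_{t,z}>0$. Then $\sum_zq_{t,z}\rho_z=1$ and $\sum_zq_{t,z}\rho_zu_t^z(i)=u_t(i)$. Define
$$
u_{t,z}(i):=\min(\rho_z,1)\,u_t^z(i)+(1-\rho_z)_+\,\tilde u,\qquad
\tilde u:=\frac{\sum_zq_{t,z}(\rho_z-1)_+u_t^z(i)}{\sum_zq_{t,z}(\rho_z-1)_+}.
$$
If the denominator vanishes, $\tilde u$ is not needed. In all cases not covered, let $u_{t,z}(i)$ be any eligible action. Since $\sum_zq_{t,z}(1-\rho_z)_+=\sum_zq_{t,z}(\rho_z-1)_+$, we have
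\begin{equation}\label{mean}
\sum_zq_{t,z}u_{t,z}(i)=u_t(i).
\end{equation}
Since $c_t$ is bounded and affine in the action,
\begin{equation}\label{defect}
\Big|\sum_i\nu_t(i)c_t(i,u_{t,z}(i))-z\Big|\le C\|\nu_t^z-\nu_t\|_1+C\delta.
\end{equation}

Finally, replace each $\pi_j$ by a vertex $\bar\pi_j$ of the polytope of probability vectors with the same marginals $q_{t,z}$ and the same mean area. Its support $\cW_j$ has at most $K|\Sigma|+1$ elements. By \eqref{mean}, $u^{\bar\pi}$ has the occupation variables of $X$. Therefore $G(\bar\pi)\le\ell$ and $e_t(\bar\pi)=\sum_zq_{t,z}(V_t(X^{t,z})-z)=O(\delta)$. The bound on $B(\bar\pi)$ follows from \eqref{pinsker} and \eqref{defect}.
\end{proof}

The policy $u^{\bar\pi}$ need not be good, because the area of an average of patterns is not the average of their areas. We have to select one pattern in almost every block. For independent random choices the natural bound on the error is of order $\delta$, which would lose all that we have gained. We instead penalize the entropy of $\pi$ and examine a minimizer.

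\begin{lemma}[Rounding]\label{round}
For the menu of Lemma \ref{menu} and $K\ge C$, there are weights $\pi$ with $\sum_j(|\supp\pi_j|-1)\le CL$ and
$$
|G(\pi)-G(\bar\pi)|+[e(\pi)]^2+B(\pi)/L\le CL\delta^2\log^4K.
$$
\end{lemma}
\begin{proof}
Let $\Psi(\pi)\in\R^{L'}$, $L'=1+2k(2L+1)$, have first coordinate $(G(\pi)-G(\bar\pi))/(\delta\sqrt L)$. Let its other coordinates be the real Fourier coefficients of $e(\pi)$ of order at most $L$, weighted so that their squares add up to $[e(\pi)]^2$. Let $\pi$ minimize
$$
F(\pi):=|\Psi(\pi)|^2+B(\pi)/L+\eta\sum_j\Ent(\pi_j),\qquad\eta:=L\delta^3\log^3K.
$$
Since $\Ent(\bar\pi_j)\le C\log K$, Lemma \ref{menu} gives
$$
F(\pi)\le F(\bar\pi)\le\sigma^2:=C_3L\delta^2\log^4K.
$$
This implies the stated inequality. It remains to prove that $d:=\sum_j(|\supp\pi_j|-1)$ is less than $2L'$. Suppose that $d\ge2L'$.

\emph{Step 1: second derivatives.} We index the weights by pairs $a=(j,w)$, and regard $\nu^\pi$, $D$, $e$, $B$ and $G$ as polynomials in the weights. For this purpose an affine function of $u_t^\pi(i)$ is read as the $\pi_{j(t)}$-weighted sum of its values at the $u_{t,w_t}(i)$. The law $\nu_t^\pi$ is $\mu_0$ times a product of stochastic matrices. A given weight occurs in at most $K$ of these, with a coefficient of norm $O(\tau)$. Hence
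$$
\|\partial_a\nu_t^\pi\|_1\le C\delta,\qquad\|\partial_a\partial_{a'}\nu_t^\pi\|_1\le C\delta^2,
$$
and the same bounds hold for $D_{t,z}$. It follows that $\partial_a\partial_{a'}e_t$ is $O(\delta)$ on the blocks of $a$ and $a'$, and $O(\delta^2)$ elsewhere. Its $L^1$ norm is therefore $O(\delta^2)$. By eligibility, $\partial_a\partial_{a'}G=O(\delta^3)$. Consequently
$$
|\partial_a\partial_{a'}\Psi|\le C\delta^2\sqrt{\log K}.
$$
Write $B=\sum_a\pi_ab_a$ with $b_{(j,w)}=\tau\sum_{j(t)=j}|D_{t,w_t}|^2$. By the Cauchy--Schwarz inequality, $|\partial_{a'}b_a|\le C\delta^{3/2}\sqrt{b_a}$ and
$$
\partial_a\partial_{a'}B=\partial_ab_{a'}+\partial_{a'}b_a+2\tau\sum_{t,w}\pi_{j(t)}(w)\,\partial_aD_{t,w_t}\cdot\partial_{a'}D_{t,w_t}+O(\delta^2\sqrt B).
$$
At the minimizer we have $|\Psi|\le\sigma$ and $B\le L\sigma^2$. Thus
\begin{equation}\label{hess}
\partial_a\partial_{a'}\left(|\Psi|^2+B/L\right)=2\,\partial_a\Psi\cdot\partial_{a'}\Psi+Q_{aa'}+M_{aa'},
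\end{equation}
where $Q$ is positive semidefinite with $Q_{aa}\le C\delta^2/L$, and
$$
|M_{aa'}|\le g_a+g_{a'},\qquad g_a:=C\delta^2\sigma\sqrt{\log K}+C\delta^{3/2}\sqrt{b_a}/L.
$$

\emph{Step 2: a trace inequality.} Keep only the $r$ blocks with $|\supp\pi_j|\ge2$, so that $r\le d$, and in them only the indices with $\pi_a>0$. Consider variations $\pi_a+s\sqrt{\pi_a}\,\xi_a$. Let $\widetilde Q$ and $\widetilde M$ be the matrices $Q$ and $M$ with entries multiplied by $\sqrt{\pi_a\pi_{a'}}$. Let $\Pi_0$ be the orthogonal projection onto the $d$-dimensional space of those $\xi$ which are orthogonal to each vector $\sqrt{\pi_j}$. These variations are feasible for small $|s|$, and along them the total entropy has second derivative $-|\xi|^2$.

Let $\Pi$ be the orthogonal projection onto the subspace on which, in addition, $\sum_a\sqrt{\pi_a}\,\xi_a\partial_a\Psi=0$. Then $\Pi_0-\Pi$ is a projection of rank at most $L'$, and $\tr\Pi\ge d/2$. By minimality and \eqref{hess}, $\xi\cdot(\widetilde Q+\widetilde M)\xi\ge\eta|\xi|^2$ on the range of $\Pi$. Therefore
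\begin{equation}\label{trace}
\eta d/2\le\tr(\Pi\widetilde Q)+\tr(\Pi\widetilde M).
\end{equation}
Since $L^2\ge K$, the first trace is at most $\tr\widetilde Q\le Cd\delta^2/L\le CdL\delta^3$.

For the second, put $g^2=\sum_a\pi_ag_a^2$ and note that $\sum_a\pi_a=r$. The Hilbert--Schmidt norm of $\widetilde M$ is at most $2g\sqrt r$, and
$$
|\tr(\Pi_0\widetilde M)|\le|\tr\widetilde M|+\sum_j\left|\sqrt{\pi_j}\cdot\widetilde M\sqrt{\pi_j}\right|\le4\sum_a\pi_ag_a\le4g\sqrt r.
$$
Hence $\tr(\Pi\widetilde M)\le6g\sqrt{L'd}$. Moreover,
$$
g\le C\sigma\left(\delta^2\sqrt{d\log K}+\delta^{3/2}/\sqrt L\right)\le C\sigma\delta^2\sqrt{d\log K},
$$
because $K/L\le L\le d$. Inserting the value of $\sigma$, we find that \eqref{trace} implies
$$
dL\delta^3\log^3K\le CdL\delta^3\log^{5/2}K.
$$
This is false for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\pi$ be given by Lemma \ref{round} and put $\bar w_t=\sum_w\pi_{j(t)}(w)w_t$. This sequence is balanced, and $V(u^\pi)-\bar w=e(\pi)$. By Jensen's inequality $\|e(\pi)\|_2^2\le B(\pi)$. All but $CL$ of the $\pi_j$ are point masses, so
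$$
\cR(u^\pi)+\cA(\bar w)\le G(\pi)+CL\delta^2.
$$
Since $\delta\|e\|_2\le L\delta^2+\|e\|_2^2/L$, Lemmas \ref{expand}, \ref{menu} and \ref{round} give
\begin{equation}\label{error}
J_N(u^\pi)-J_N^*\le CL\delta^2\log^5K\le CK^{-3/2}(\log n)^{1/2}\log^{11/2}K.
\end{equation}

The algorithm does not have to minimize $F$. The family $\pi$ has at most $CK$ nonzero entries, out of $K^C$ possible ones. Rounding them to multiples of $K^{-3}$ changes $J_N(u^\pi)$ by $O(\delta^2)$. For each menu we therefore try all $K^{CK}$ such rounded families, and evaluate their costs to within $\delta^2$ by \eqref{flow}. In time $S^CK^{CK}$ we obtain a policy which satisfies \eqref{error}.

By Proposition \ref{simple}, we need only treat the case $\Phi=\eps^{-2/3}(\log n)^{1/3}$. Then $\log n\le\Phi\le1/\eps$. Take $K=\lceil C_4\Phi\log^4(1/\eps)\rceil$ with $C_4$ large. We have $\log(nK)\le K$, and the sum of \eqref{error} and the errors in Lemma \ref{disc} is at most $\eps$. Finally, $K\log K\le C\Phi\log^5(1/\eps)$.
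\end{proof}

We turn to the converse. Suppose that $k=1$, $h=0$ and $\lambda$ does not depend on the mean. In this case the SMP for a control $\bar u$ with mean $\bar m$ says that $\bar u$ minimizes the Hamiltonian of the ordinary control problem with running cost
\begin{equation}\label{lin}
f(t,i,\bar m(t),a)+\kappa(i)\,E^{\bar u}[\partial_yf(t,x(t),\bar m(t),\bar u(t))].
\end{equation}
In the \emph{verification problem} we are given the data, a number $\eps$, and a piecewise constant feedback $\bar u$ which satisfies the SMP. We are promised that either $J(\bar u)=J^*$ or $J(\bar u)>J^*+\eps$, and must decide which. Any method for computing $\eps/3$-optimal controls solves this problem.

The \emph{randomized exponential time hypothesis} asserts that, for some $c>0$, no randomized algorithm with error probability at most $1/3$ decides the satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{cM})$. By \cite{IPZ}, it makes no difference whether one counts clauses or variables.

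\begin{theorem}[Lower bounds]\label{lower}
Assume the randomized exponential time hypothesis. Consider the problems satisfying (A1)--(A3) with $k=1$, $T=2$, $C_0=3$, $h=0$, intensities independent of the mean, and $f$ affine in the mean. No randomized algorithm solves the verification problem
\begin{itemize}
\item[(i)] in time $(S/\eps)^{O(1)}\exp(n^\gamma)$, for any fixed $\gamma<1$;
\item[(ii)] in time $S^{O(1)}\exp(\eps^{-\gamma})$ on the instances with $n\le\eps^{-1}\exp(\eps^{-\beta})$, for any fixed $0\le\beta<1$ and $\gamma<(2+\beta)/3$;
\item[(iii)] in time $S^{O(1)}2^{o(1/\eps)}$.
\end{itemize}
\end{theorem}
The proof is given in Examples 1 and 2 below.

\begin{remark}
On the instances in (ii) we have $\Phi=O(\eps^{-(2+\beta)/3}\log(1/\eps))$. So (i) and (ii) match the exponents of Theorem \ref{upper}, and (iii) matches the first bound of Proposition \ref{simple}. The running costs used in the proof change sign many times on $[0,T]$. We do not claim that the same exponents are optimal for time-homogeneous data.
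\end{remark}

\section{Examples}
\subsection*{Example 1. A chain which maximizes an $\ell^1$ norm}
Let $\cM_1,\dots,\cM_q$ be nonempty finite sets of rational vectors in $[-1,1]^K$, which we call \emph{messages}. Put
$$
\val(c^1,\dots,c^q):=\frac1{qK}\Big\|\sum_{a=1}^qc^a\Big\|_1,\qquad\val^*:=\max_{c^a\in\cM_a}\val(c^1,\dots,c^q).
$$
Let $0<g\le\vartheta\le1$ be rational, and suppose we are promised that
\begin{equation}\label{promise}
\val^*\le\vartheta-g\qquad\text{or}\qquad\val^*\ge\vartheta+g.
\end{equation}
We reduce the decision between these cases to a verification problem with
\begin{equation}\label{size}
n=5+q+\sum_a|\cM_a|,\qquad\eps=g/(100K).
\end{equation}

The states are $\mathsf{start}$, $\mathsf{in}$, $\mathsf{out}$, $+$, $-$, the indices $a=1,\dots,q$, and the pairs $(a,c)$ with $c\in\cM_a$. We set $\kappa(\pm)=\pm1$ and $\kappa=0$ elsewhere. Initially $\mathsf{start}$ has mass $1/2$ and each $a$ has mass $1/(2q)$. All jumps have rate one, and the action selects only the destination:
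\begin{itemize}
\item during $[0,1)$, the chain jumps from $\mathsf{start}$ to $\mathsf{in}$ or $\mathsf{out}$, and from $a$ to one of the $(a,c)$;
\item during $[1,2]$, it jumps from $\mathsf{in}$ to $+$ or $-$.
\end{itemize}
Cut $[1,2]$ into $K$ intervals of length $\delta=1/K$. Let $\chi_j$ equal $-1$ on the first half of the $j$th interval, $+1$ on its second half, and $0$ elsewhere. Then $\psi_j(t)=\int_t^2\chi_j$ is a nonnegative tent function supported in this interval. Put $\rho=(1-e^{-1})/2$ and $\omega_0=\rho\delta\vartheta/4$, and define $\omega_j\in[1,e]$, $1\le j\le K$, by
$$
\omega_j\int_1^2e^{1-t}\psi_j(t)\,dt=\delta^2/4.
$$
The only nonzero costs are
$$
f(t,\mathsf{out},y)=-\omega_0\mathbf 1_{[1,2]}(t),\qquad f(t,(a,c),y)=-y\sum_j\omega_jc_j\chi_j(t).
$$

Under any control, the masses of $\mathsf{in}$ and $\mathsf{out}$ at time $1$ are $\rho s$ and $\rho(1-s)$ for some $s\in[0,1]$. The sum of the messages, weighted by the masses of their states, is $\rho\bar c$ for some $\bar c\in\frac1q\sum_a\operatorname{conv}\cM_a$. On $[1,2]$ we have $\dot m(t)=\rho se^{1-t}z(t)$ with $|z(t)|\le1$. Integrating by parts,
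$$
J(u)=-\rho\sum_j\omega_j\bar c_j\int_1^2\psi_j\dot m\,dt-\rho(1-s)\omega_0
\ge-\frac{\rho^2\delta}4\Big(s\,\frac{\|\bar c\|_1}K+(1-s)\vartheta\Big).
$$
Equality holds when $z=\operatorname{sign}\bar c_j$ on the $j$th interval. As the norm is convex,
$$
J^*=-\frac{\rho^2\delta}4\max(\val^*,\vartheta).
$$

Choose any messages $c^a\in\cM_a$, with average $\bar c$. If their value exceeds $\vartheta-g$, then \eqref{promise} is already decided. Otherwise let $\bar u$ send $\mathsf{start}$ to $\mathsf{out}$, send $a$ to $(a,c^a)$, and send $\mathsf{in}$ to the sign of $\bar c_j$ on the $j$th interval. Then $\bar m=0$. For the cost \eqref{lin} all messages are equally good, and a jump to $\pm$ at time $t$ costs $\mp\rho\sum_j\omega_j\bar c_j\psi_j(t)$. The least cost from $\mathsf{in}$ at time $1$ is thus $-\rho\delta\val(c^1,\dots,c^q)/4>-\omega_0$. Hence $\bar u$ satisfies the SMP. Moreover,
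$$
J(\bar u)-J^*=\frac{\rho^2\delta}4(\val^*-\vartheta)_+.
$$
To meet (A3), replace $\omega_0,\dots,\omega_K$ by rationals with relative error at most $g/100$. This changes $\val$ and $\vartheta$ in the formulas above by at most $g/100$. Since $\rho^2/4>1/50$, the reduction \eqref{size} is established.

\subsection*{Example 2. Messages which encode satisfiability}
We now choose the messages so as to prove Theorem \ref{lower}.

\begin{proof}[Proof of Theorem \ref{lower} (i) and (ii)]
We use the PCP theorem of quasi-linear size \cite{Di}, followed by the reduction to bounded occurrences in \cite{PY}. Together they provide constants $\Delta\ge3$, $\eta_0>0$ and a polynomial-time transformation of 3-CNF formulas with the following properties. It increases the size by a polylogarithmic factor. In the new formula, clauses have at most three literals and each variable occurs at most $\Delta$ times. Satisfiable formulas remain satisfiable. If the original formula is unsatisfiable, every assignment violates at least $\eta_0M$ of the new clauses, where $M$ is the number of occurrences of literals in the new formula. Under our hypothesis, these two cases cannot be distinguished in time $\exp(O(M^{s}))$ for any $s<1$.

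A \emph{labeling} gives each variable a value $\pm1$, and gives each clause an assignment which satisfies it. For an occurrence $o$ of a variable in a clause, let $x_o\in\{0,\pm2\}$ be the sum of the two values it receives. If the formula is satisfiable, some labeling has $M$ nonzero entries $x_o$. Otherwise every labeling has at most $(1-\eta_0)M$.

Let $1\le b\le M$, and divide the variables and clauses into $q\asymp M/b$ groups of at most $b$ elements. Then $x=\sum_ax^a$, where $x^a$ is the contribution of group $a$. It takes at most $7^b$ values, it satisfies $|x^a|_2^2\le4\Delta b$, and $\sum_a|x_o^a|\le2$. Choose independent uniform vectors $\xi^1,\dots,\xi^K\in\{\pm1\}^M$, where $K=AM$ and $A$ is a large integer constant. Put $\Lambda=\lceil6\sqrt{\Delta b\log M}\,\rceil$. To each labeling of group $a$ associate the message
$$
c^a_j=\max\left(-1,\min\left(1,\xi^j\cdot x^a/\Lambda\right)\right),\qquad j=1,\dots,K.
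$$

Fix a labeling with $M'$ nonzero entries, and put
$$
Y=q\Lambda\val(c^1,\dots,c^q)=\frac1K\sum_j\Big|\sum_a\Lambda c_j^a\Big|.
$$
Each summand is at most $2M$. By Hoeffding's inequality, the $j$th summand equals $|\xi^j\cdot x|$ outside an event of probability $O(M^{-2})$. Since $\xi^j\cdot x/2$ is a sum of $M'$ independent signs,
$$
E[Y]=\sqrt{8M'/\pi}+o(\sqrt M).
$$
Changing one of the $KM$ signs changes $Y$ by at most $4/K$. The bounded differences inequality gives
$$
P\left(|Y-E[Y]|>\eta_1\sqrt M\right)\le2\exp(-\eta_1^2K/8).
$$
There are at most $7^{2M}$ labelings. Choose $\eta_1$ small in terms of $\eta_0$, and then $A$ large. With probability tending to one, $\val^*\ge\vartheta+g$ in the satisfiable case and $\val^*\le\vartheta-g$ in the other, for explicit numbers
$$
\vartheta\asymp g\asymp\frac{\sqrt M}{q\Lambda}\asymp\sqrt{\frac b{M\log M}}.
$$
Example 1 now produces a verification problem with
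$$
n=O(M7^b),\qquad S=n^{O(1)},\qquad1/\eps\asymp M^{3/2}\sqrt{(\log M)/b}.
$$

The choice $b=1$ proves (i), and also (ii) for $\beta=0$. For $0<\beta<1$, take $b=\lfloor M^{3\beta/(2+\beta)}/2\rfloor$. Then $1/\eps\asymp M^{3/(2+\beta)}\sqrt{\log M}$, and $n\le\eps^{-1}\exp(\eps^{-\beta})$ for large $M$. An algorithm as in (ii) would thus decide the formula in time $\exp(O(M^s))$ with $s<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower} (iii)]
Fix $q\ge2$, and divide a 3-CNF formula with $M$ clauses into $q$ groups of at most $\lceil M/q\rceil$ clauses. Each group has at most $8^{\lceil M/q\rceil}$ satisfying assignments of its own variables, and we may suppose that it has at least one. By \cite{Ju}, there is an explicit code from $\{\pm1\}^{3M}$ into $\{\pm1\}^\ell$, with $\ell=O(M)$, whose relative distance is at least an absolute constant $\eta_2>0$.

Use $K=\binom q2\ell$ coordinates, namely $\ell$ for each pair of groups. A satisfying assignment of group $a$ defines a message as follows. On the coordinates of a pair $\{a,a'\}$, it is the codeword of the values of the variables common to $a$ and $a'$, listed in a fixed order and padded with ones. On all other coordinates it vanishes.

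If the formula is satisfiable, then $\val^*=2/q$. Otherwise some pair of groups disagrees for every choice of messages, and $\val^*\le2/q-2\eta_2\ell/(qK)$. So \eqref{promise} holds with a gap $g$ which depends only on $q$. Example 1 gives $1/\eps=O_q(M)$ and $S=2^{O(M/q)}M^{O(1)}$. An algorithm as in (iii) would decide the formula in time $2^{O(M/q)+o(M)}$. For large $q$ this contradicts the hypothesis.
\end{proof}

\subsection*{Example 3. Quadratic control costs}
In the preceding examples the minimizer of the Hamiltonian jumps as the multiplier varies. A quadratic control cost prevents this. The problem remains nonconvex, but it becomes much easier.

\begin{proposition}\label{quad}
Let $U=[0,1]^d$ and $0<\alpha\le1$, with $\alpha$ rational. Suppose that the running cost is $f+\frac\alpha2|u|^2$, that $\lambda$ and $f$ are affine in $u$, and that (A1)--(A3) hold apart from the finiteness of $U$. For $0<\eps\le1/2$, an $\eps$-optimal control can be computed in time $S^C(\alpha\eps)^{-C/\alpha}$, where $C$ depends only on $d$, $k$, $T$ and $C_0$.
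\end{proposition}
\begin{proof}
We adapt the covering argument used for exponential attractors in \cite{EMZ}. Take $N\asymp1/\eps$, and let an element of $U_t$ now assign a point of $U$ to each subinterval. Lemma \ref{disc} and Proposition \ref{smp} remain valid, because the cost is convex in the action.

Let $\mathcal Z$ be the box of sequences $\zeta=(y,\theta)$ with $|y_t|_\infty\le1$, $|\theta_t|_\infty\le C$ and $\theta_N=0$, where $C$ is so large that $\zeta^*\in\mathcal Z$. Let $u^\zeta$ be the policy attaining the minima in \eqref{bellman}. On each subinterval it is the projection onto $U$ of $\alpha^{-1}$ times a vector which is Lipschitz in $\zeta$. Hence $u^\zeta$ and its frozen flow $\nu^\zeta$ are $C/\alpha$-Lipschitz functions of $\zeta$. Define
$$
(\Gamma\zeta)_t:=\Big(\nu_t^\zeta\kappa,\ \ \tau\sum_{s\ge t}\sum_i\nu_s^\zeta(i)\,\partial_y\hH_s(i,y_s,p_{s+1},u_s^\zeta(i))\Big).
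$$
Proposition \ref{smp} says that $u^{\zeta^*}=u^*$ and $\Gamma\zeta^*=\zeta^*$.

If $\|\zeta-\zeta^*\|_\infty\le r$, then $(\zeta^*-\Gamma\zeta)/r$ has difference quotients bounded by $C/\alpha$, and each of its components vanishes at one end of the time interval. The set of such sequences has a $1/4$-net of $2^{C/\alpha}$ piecewise affine sequences $\varphi$. Compute the projections onto $\mathcal Z$ of all the sequences $\Gamma\zeta+r\varphi$, with error at most $r/4$. One of them is within $r/2$ of $\zeta^*$.

Start from $\zeta=0$ and $r=C$, and repeat this branching $\lceil\log_2(C/(\alpha\eps))\rceil$ times. We obtain at most $(\alpha\eps)^{-C/\alpha}$ sequences. For one of them, $J_N(u^\zeta)\le J_N^*+\eps/2$. We return the cheapest of the policies $u^\zeta$ and apply Lemma \ref{disc}.
\end{proof}

\end{document}
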